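# $\mathsf{QRAT}^s$: Generalizing $\mathsf{QRAT}^+$ by an Exact Criterion for Local Model Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathsf{QRAT}^+$ system of Lonsing and Egly detects redundancy in quantified Boolean formulas (QBFs) by means of outer resolvents. These discard the literals of the resolution partner that are quantified after the pivot. We keep those literals and evaluate them in a second copy of the formula. The resulting semantic property strictly generalizes the one underlying $\mathsf{QRAT}^+$. On an existential pivot, it holds if and only if every model can be repaired by changing only the Skolem function of the pivot. A similar equivalence holds for universal pivots. The polynomial-time restriction $\mathsf{QRAT}^s$ of the property eliminates all clauses of certain QBFs with $O(n^2)$ clauses, whose $\mathsf{QRAT}^+$ satisfaction proofs without new variables have size $2^{\Omega(\sqrt n)}$. With new variables, another family gives a superpolynomial gap unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. If new existential and universal variables are allowed, $\mathsf{QRAT}^s$ satisfaction proofs are polynomially equivalent to the sequent calculus $\mathsf G$ on true QBFs.

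## 1 Introduction

Clausal proof checking for propositional satisfiability rests on redundancy properties such as RAT [13], which justify adding or deleting a clause. Heule, Seidl, and Biere lifted RAT to QBFs and obtained $\mathsf{QRAT}$ [12]. Lonsing and Egly [17] then proved that the resolvents checked in $\mathsf{QRAT}$ need only be implied by the QBF, rather than by its matrix. This gives the semantic property $\mathsf{QIOR}^+$ and its polynomial-time restriction $\mathsf{QRAT}^+$.

Later work has largely concerned refutations. There, $\mathsf{QRAT}^+$ is polynomially equivalent to $\mathsf{QRAT}$ [5], and the sequent calculus $\mathsf G$ [16] simulates both [7]. Chew and Peitl gave refutation systems for dependency QBFs (DQBFs) that simulate $\mathsf G$, using independent extension variables [8] or a dependency scheme [9]. The RAT properties for DQBFs [4, 9, 20] share one feature with $\mathsf{QRAT}^+$: they use *outer* resolvents, which ignore the inner literals of the resolution partner.

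We remove this restriction. Flipping the pivot to satisfy a clause on one path of a model may falsify a partner clause on a *different* path. We therefore reason about two paths at once, by expanding [3] the universal variable at which they separate. The closest earlier idea is implication modulo resolution in first-order logic, due to Kiesl and Suda [15], where the two parents of a resolvent are renamed apart.

We obtain four results.

1. We strictly generalize both soundness theorems of [17] and turn them into equivalences. Our property $\mathsf{QISR}$ holds exactly when every model can be repaired by changing the pivot's function or, for a universal pivot, by copying subtrees. It has a polynomial-time restriction $\mathsf{QRAT}^s$ that contains $\mathsf{QRAT}^+$.
2. For satisfaction proofs without new variables, $\mathsf{QRAT}^s$ is exponentially separated from $\mathsf{QRAT}^+$, and even from $\mathsf{QIOR}^+$.
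3. For satisfaction proofs with new variables, there is a superpolynomial separation unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
4. With new existential and universal variables, $\mathsf{QRAT}^s$ satisfaction proofs are polynomially equivalent to $\mathsf G$ on true QBFs.

The new rules are also sound in refutations, but we claim no separation for refutations.

## 2 Preliminaries

A QBF $\phi=\Pi.\psi$ consists of a linearly ordered quantifier prefix $\Pi$ and a set $\psi$ of non-tautological clauses over the variables of $\Pi$. The prefix may contain unused variables. A *block* is a maximal run of equal quantifiers. We write $\phi\wedge C$ for $\Pi.(\psi\cup\{C\})$.

A *strategy* $f$ gives each existential variable $y$ a Skolem function $f_y$ of the universal variables left of $y$. It extends every assignment of the universal variables to a complete assignment, called a *path* of $f$. A *model* is a strategy whose paths all satisfy $\psi$. These are the tree models of [17]. A clause $K$ is *implied* by $\phi$ if it holds on every path of every model. An assignment to an initial segment of $\Pi$ is *winning* if the QBF remaining under it is true.

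**Lemma 1.**

(a) Two distinct paths of a strategy first differ at a universal variable.

(b) A complete assignment is a path of some model iff all its initial segments are winning.

(c) If two assignments as in (b) first differ at a universal variable, they are paths of a common model.

*Proof.* Part (a) and necessity in (b) follow from the definitions. For the rest, let the existential player follow the given assignments as long as the play is an initial segment of one of them. In (c) this is unambiguous, since they separate at a universal variable. A universal move that leaves them starts in a winning position and hence ends in one. From there, use any winning strategy. ∎

A clause $K$ has $\mathsf{AT}$ with respect to $\phi$ if unit propagation on $\psi\wedge\overline K$ gives a conflict. It has $\mathsf{QAT}$ if unit propagation with universal reduction gives a conflict, after all blocks up to the last one meeting $K$ have been made existential. Tautologies have both properties. $\mathsf{AT}$ entails $\mathsf{QAT}$, and a clause with $\mathsf{QAT}$ is implied [17, Lemma 4]. If $K\vee u$ is present and the universal literal $u$ lies in a later block than all of $K$, then $K$ has $\mathsf{QAT}$.

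## 3 The $\mathsf{QRAT}^+$ Proof System

Fix a QBF $\phi=\Pi.\psi$, a non-tautological clause $C\notin\psi$, and a pivot $l\in C$. A *partner* is a clause $D\in\psi$ containing $\bar l$, and we put $D^-:=D\setminus\{\bar l\}$. We always move a universal pivot to the end of its block, which does not affect the models.

**Definition 1 ([12, 17]).** The *outer clause* $\mathsf{OC}(D)$ consists of the literals of $D^-$ in the blocks up to and including that of $l$. The *outer resolvent* is $(C\setminus\{l\})\cup\mathsf{OC}(D)$. Clause $C$ has $\mathsf{QIOR}^+$ on $l$ if every outer resolvent is implied by $\phi$. It has $\mathsf{QRAT}^+$ on $l$ if every outer resolvent has $\mathsf{QAT}$ with respect to $\phi$.

**Theorem 1 ([17, Theorems 3 and 4]).** Let $C$ have $\mathsf{QIOR}^+$ on $l$. If $l$ is existential, then $\phi$ and $\phi\wedge C$ have the same truth value. If $l$ is universal, then so do $\phi\wedge C$ and $\phi\wedge(C\setminus\{l\})$.

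Our lower bounds use the model repair behind the first statement.

**Lemma 2 (cf. [12]).** Let $C$ have $\mathsf{QIOR}^+$ on an existential literal $l$, and let $O$ be the CNF $\bigwedge_D\mathsf{OC}(D)$, taken over all partners. Every model of $\phi$ becomes a model of $\phi\wedge C$ if $l$ is made true wherever $O$ holds.

*Proof.* Under the model, the value of $O$ depends only on the universal variables left of $l$. Where $O$ holds, no partner needs $\bar l$. Where it fails, some outer clause is false, so the corresponding outer resolvent shows that $C$ already holds. ∎

This proof also works if the pivot is kept in the outer resolvent, as in [9].

**Definition 2.** For a redundancy property $P$, a *$P$-satisfaction proof* of $\phi$ is a sequence of QBFs leading from $\phi$ to an empty matrix by the following steps.

- **(A)** Add any clause.
- **(E)** Eliminate a clause that, with respect to the remaining QBF, has $\mathsf{QAT}$ or has $P$ on an existential literal. For $P=\mathsf{QIOR}^+$, any implied clause may also be eliminated.
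- **(P)** Permute a block, or insert or remove an unused variable anywhere in the prefix.

The *size* of the proof is the total length of its formulas. It has *no new variables* if every prefix arises from the initial one by omitting variables and permuting within the resulting blocks.

Eliminating a universal literal by any rule, including extended universal reduction, is a step (A) followed by a step (E). Hence the definition covers the satisfaction proofs of [12, 17].

A proof read backwards is a *derivation*. It starts from an empty matrix, adds redundant clauses, and deletes arbitrary ones. When describing derivations, we tacitly skip tautologies and clauses already present.

## 4 $\mathsf{QRAT}^s$: Redundancy Based on Split Resolvents

We first construct a QBF whose paths describe pairs of paths of $\phi$.

**Definition 3.** Let $\phi=\Pi_1\forall v\,\Pi_2.\psi$ and $k\in\{v,\bar v\}$. Let a prime rename $v$ and all variables of $\Pi_2$ to fresh ones. The *split of $\phi$ at $k$* is
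$$\phi\langle k\rangle:=\Pi_1\,\exists v\,\exists v'\,\Pi_2\,\Pi_2'.\ \psi\wedge\psi'\wedge(k)\wedge(\bar k').$$

A complete assignment of $\phi\langle k\rangle$ amounts to a pair $(\sigma,\tau)$ of complete assignments of $\phi$ that agree left of $v$. The primed variables carry $\tau$.

**Lemma 3.** Such a pair is a path of a model of $\phi\langle k\rangle$ iff $\sigma$ satisfies $k$, $\tau$ satisfies $\bar k$, and $\sigma,\tau$ are paths of a common model of $\phi$.

*Proof.* Under an assignment to $\Pi_1$, both $\phi$ and $\phi\langle k\rangle$ say that $\Pi_2.\psi$ is true for both values of $v$. So they have the same winning segments within $\Pi_1$.

Beyond $\Pi_1$, the halves $\psi\wedge k$ and $\psi'\wedge\bar k'$ share no unassigned variable. A segment is then winning iff both quantified halves are true under it. Consequently, all segments of $(\sigma,\tau)$ are winning iff the two unit clauses hold and all segments of $\sigma$ and of $\tau$ are winning in $\phi$. Now apply Lemma 1(b) and (c). ∎

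**Definition 4 (split resolvents).** Let $D$ be a partner. If $l$ is existential, the *split resolvents* of $C$ with $D$ are

- $C\cup D^-$, taken with respect to $\phi$, and
- $C\cup(D^-)'$, taken with respect to $\phi\langle k\rangle$, for every universal literal $k$ right of $l$.

If $l$ is universal, the only split resolvent is $(C\setminus\{l\})\cup(D^-)'$, taken with respect to $(\phi\wedge C)\langle l\rangle$. In each case, the prime is the renaming of the split in question.

**Definition 5.** Clause $C$ has $\mathsf{QISR}$ (*quantified implied split resolvents*) on $l$ if every split resolvent with every partner is implied by its respective QBF. It has $\mathsf{QRAT}^s$ on $l$ if, for each partner, the outer resolvent has $\mathsf{QAT}$ or all split resolvents have $\mathsf{QAT}$.

With $n$ universal variables, $\mathsf{QRAT}^s$ requires at most $2n+2$ propagation tests per partner, on formulas of about twice the original size. It is thus decidable in polynomial time and needs no witness.

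*Example 1.* Let $\phi=\exists c\forall u\exists e.(u\vee c\vee\bar e)$ and $C=(u\vee\bar c\vee e)$, with pivot $\bar c$. The outer resolvent $(u\vee e)$ is not implied, as the model $c=1$, $e=0$ shows. The first split resolvent is a tautology. The other two contain both $u$ and $u'$, one of which is a unit clause of the split. So $C$ has $\mathsf{QRAT}^s$ but not $\mathsf{QIOR}^+$ on $\bar c$.

*Example 2.* Let $\phi=\exists x\forall u\exists a,b.(x\vee a)\wedge(\bar x\vee b)\wedge(\bar u\vee b)$ and $C=(u\vee a)$, with pivot $u$. The model $x=b=1$, $a=0$ falsifies the outer resolvent $(a)$. The split resolvent $(a\vee b')$ has $\mathsf{AT}$. Again $C$ has $\mathsf{QRAT}^s$ but not $\mathsf{QIOR}^+$ on the pivot.

**Lemma 4.** All split resolvents with a partner $D$ are implied iff the applicable condition below holds.

- **($l$ existential)** Whenever two paths $\sigma,\tau$ of a model of $\phi$ agree left of $l$, then $\sigma$ satisfies $C$ or $\tau$ satisfies $D^-$.
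- **($l$ universal)** Whenever two paths $\sigma,\tau$ of a model of $\phi\wedge C$ agree left of $l$ and satisfy $l$ and $\bar l$, respectively, then $\sigma$ satisfies $C\setminus\{l\}$ or $\tau$ satisfies $D^-$.

*Proof.* The universal case is Lemma 3. In the existential case, Lemma 1(a) shows that $\sigma=\tau$ or that they first differ at a universal variable right of $l$. The first split resolvent covers exactly the pairs with $\sigma=\tau$. By Lemma 3, the split at $k$ covers exactly the pairs that first differ at the variable of $k$, with $\sigma$ satisfying $k$. ∎

**Proposition 1.** $\mathsf{QIOR}^+$ implies $\mathsf{QISR}$. Moreover, $\mathsf{QRAT}^+$ implies $\mathsf{QRAT}^s$, which implies $\mathsf{QISR}$.

*Proof.* Suppose that the outer resolvent with $D$ is implied by $\phi$. Paths $\sigma,\tau$ as in Lemma 4 agree on $\mathsf{OC}(D)$. If $\sigma$ falsifies $C\setminus\{l\}$, it satisfies $\mathsf{OC}(D)$, so $\tau$ satisfies $D^-$. Hence all split resolvents with $D$ are implied. The claims follow, since clauses with $\mathsf{QAT}$ are implied. ∎

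By Proposition 1 and the examples, the next two theorems strictly extend the two parts of Theorem 1. They also show that no more general property admits the same kind of repair for all models.

**Theorem 2.** Let $l$ be an existential literal with variable $x$. Then $C$ has $\mathsf{QISR}$ on $l$ if and only if every model $f$ of $\phi$ can be turned into a model of $\phi\wedge C$ by changing only $f_x$. In that case, $\phi$ and $\phi\wedge C$ have the same truth value.

*Proof.* Assume $\mathsf{QISR}$. Let $A$ be the set of assignments to the universal variables left of $x$ that extend to a path of $f$ falsifying $C$. Change $f_x$ so that $l$ is true on $A$.

Paths outside $A$ are unchanged and satisfy $\psi\wedge C$. A new path extending $\alpha\in A$ is an old path $\tau$ with $l$ made true. It satisfies $C$ and all clauses without $\bar l$. Some old path $\sigma$ extending $\alpha$ falsifies $C$, and it agrees with $\tau$ left of $x$. By Lemma 4, $\tau$ satisfies $D^-$ for every partner $D$. So the new path satisfies all clauses.

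If $\mathsf{QISR}$ fails, Lemma 4 gives a model with paths $\sigma,\tau$ that agree left of $x$ and falsify $C$ and some $D^-$, respectively. Any replacement for $f_x$ takes the same value on both. But $C$ requires $l$ on $\sigma$, and $D$ requires $\bar l$ on $\tau$. ∎

Now let $l$ be universal, and let $A$ be a set of assignments to the universal variables left of $l$. *Copying at $A$* replaces $f_y(\alpha,l,\beta)$ by $f_y(\alpha,\bar l,\beta)$ for all $\alpha\in A$, all existential $y$ right of $l$, and all $\beta$. In the tree, it overwrites the subtree below $\alpha,l$ with the one below $\alpha,\bar l$.

**Theorem 3.** Let $l$ be universal. Then $C$ has $\mathsf{QISR}$ on $l$ if and only if every model of $\phi\wedge C$ can be turned into a model of $\phi\wedge(C\setminus\{l\})$ by copying at some set $A$. In that case, the two QBFs have the same truth value.

*Proof.* Assume $\mathsf{QISR}$. Let $A$ consist of the assignments that extend to a path falsifying $C\setminus\{l\}$. Such a path satisfies $l$, so every path left unchanged satisfies $C\setminus\{l\}$. A new path arises from an old path $\tau$ through $\bar l$ by flipping the pivot. Since $\tau$ satisfies $C$, the new path satisfies $C\setminus\{l\}$. It satisfies all clauses without $\bar l$, and it satisfies the partners by Lemma 4.

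Conversely, let $\sigma,\tau$ violate the condition of Lemma 4 for a partner $D$. Let $\alpha$ be their common assignment to the universal variables left of $l$. If $\alpha\notin A$, then $\sigma$ remains and falsifies $C\setminus\{l\}$. If $\alpha\in A$, then the copy of $\tau$ falsifies $D$. ∎

In particular, $\mathsf{QRAT}^s$-satisfaction proofs are sound.

## 5 Exemplifying the Power of $\mathsf{QRAT}^s$

We present two classes of formulas that $\mathsf{QRAT}^s$ solves by clause elimination alone. The lower bounds use the strategy extraction method, applied earlier to parity in [1] and under complexity assumptions in [2, 6].

**Definition 6.** Take a circuit of $s=O(n)$ NOR gates $z_1,\dots,z_s$, in topological order, in which $z_s$ computes $x_1\oplus\dots\oplus x_n$. A gate $z_j=\mathrm{NOR}(a,b)$ has the clauses $(\bar z_j\vee\bar a)$, $(\bar z_j\vee\bar b)$, and $(z_j\vee a\vee b)$. List all these clauses, with repetitions if necessary, as $K_1,\dots,K_{M-1}$, where $M=2^r=O(n)$.

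Let $\gamma_1,\dots,\gamma_M$ enumerate $\{0,1\}^r$ so that consecutive entries differ in one bit. Let $T_q$ be the clause over $t_1,\dots,t_r$ falsified exactly by $\gamma_q$. The QBF $\Phi_\oplus(n)$ has the prefix
$$\forall x_1\dots x_n\ \exists y\ \forall z_1\dots z_s\ \exists t_1\dots t_r$$
and the following $O(n^2)$ clauses:
$$\begin{aligned}
A_{q,p}&:=T_q\vee K_p&&(1\le p<q\le M),\\
B_{p,k}&:=T_p\vee\bar k&&(1\le p<M,\ k\in K_p),\\
Y_0&:=T_M\vee y\vee\bar z_s,\\
Y_1&:=T_M\vee\bar y\vee z_s.
\end{aligned}$$

The variables $t$ point to the first violated gate clause. If the $z_j$ carry the correct gate values, the clauses $B_{p,k}$ force $t=\gamma_M$, and then $y=z_s$. So $f_y$ is the parity function in every model.

**Proposition 2.** $\mathsf{QRAT}^s$ eliminates all clauses of $\Phi_\oplus(n)$ without adding clauses or variables.

*Proof.* We give a derivation without deletions. For $p=1,\dots,M-1$, add $A_{M,p},A_{M-1,p},\dots,A_{p+1,p}$ and then the clauses $B_{p,k}$. The pivots lie in the last block, so outer resolvents are ordinary resolvents.

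For $A_{q,p}$, the pivot is the literal in which $T_q$ differs from $T_{q-1}$. Resolvents with partners not containing $T_{q-1}$ are tautologies. The remaining partners are the $A_{q-1,i}$ with $i<p$. Negating the resolvent turns $A_{q,i}$ and $A_{q-1,i}$ into complementary units.

For $B_{p,k}$, the pivot is the literal in which $T_p$ differs from $T_{p+1}$. Only the partners $A_{p+1,i}$ with $i\le p$ matter. For $i=p$, the resolvent contains $k$ and $\bar k$. For $i<p$, the clauses $A_{p,i}$ and $A_{p+1,i}$ become complementary units.

Next add $Y_0$ on $y$, which has no partner. Finally add $Y_1$ on $\bar y$, whose only partner is $Y_0$. The first split resolvent is a tautology. In a split at $z_j$ or $\bar z_j$, negating the resolvent falsifies $T_M$ and $T_M'$. The clauses $A_{M,p}$ and $A'_{M,p}$ then reduce to the gate clauses. The inputs $a,b$ of gate $j$ are shared by both copies. One of $z_j,z_j'$ is true and propagates $\bar a$ and $\bar b$. The other is false, so its third gate clause is falsified. ∎

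Only the last step goes beyond $\mathsf{QRAT}$. We show that it cannot be replaced cheaply. A *decision list* is a sequence of tests with output bits, ending with the test $\top$. It returns the bit of the first test that holds.

**Lemma 5.** If a decision list with $O(S)$ tests, each a CNF with at most $S$ clauses, computes the parity of $n$ bits, then $S=2^{\Omega(\sqrt n)}$.

This is a standard application of the switching lemma. The appendix gives the proof.

**Theorem 4.** Every $\mathsf{QIOR}^+$-satisfaction proof of $\Phi_\oplus(n)$ without new variables has size $2^{\Omega(\sqrt n)}$. Hence the same holds for $\mathsf{QRAT}^+$.

*Proof.* Let $\phi_0,\phi_1,\dots$ be such a proof, of size $S$. All its formulas are true. Let $\phi_j$ be the first one whose matrix $L$ contains no $z$-variable. It is reached by a step (E), so each prefix of $\phi_0,\dots,\phi_j$ contains a $z$-variable. In these prefixes, $y$ is absent or forms a block of its own, preceded only by $x$-variables.

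For $i=j,\dots,0$, we construct a model of $\phi_i$ in which $f_y$, if present, is a decision list. The list has at most $M+1+j-i$ tests, each a CNF over the $x$-variables with at most $S$ clauses.

For $i=j$, make $y$ true iff one of the $M$ CNFs $L[y/1,\,t/\gamma_q]$ holds. Since $\phi_j$ is true, $t$ can then be chosen to satisfy $L$.

Now pass from $\phi_{i+1}$ to $\phi_i$. Undoing a step (A), or the elimination of an implied clause, keeps the model. When undoing a step (P), substitute $0$ for a universal variable that disappears, and give a constant function to an existential variable that appears. For the other steps (E), use Lemma 2. A pivot among the $t$-variables leaves $f_y$ unchanged. For a pivot on $y$, the CNF $O$ contains only $x$-variables, and it becomes a new first test.

The list for $\phi_0$ computes parity. Since $M,j\le S$, Lemma 5 applies. ∎

For the second class, we encode the evaluation of quantified formulas. We work with prefixes
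$$\Pi_0\ \forall u_1\exists E_1\ \cdots\ \forall u_N\exists E_N,$$
where the sets $E_d$ are initially empty. The variables of $\Pi_0$ are called *ground*. A new existential variable of *level* $d$ is appended to $E_d$, or to $\Pi_0$ if $d=0$. Truth constants are represented by two existential ground variables fixed by unit clauses.

A formula over $\neg,\wedge,\vee,\exists,\forall$ has *level $d$* if its free variables are ground or among $u_1,\dots,u_d$, and each quantifier nested inside $i$ others binds $u_{d+i+1}$.

**Definition 7.** The *encoding* of a formula $B$ at level $d$ has a variable $e_B$ of level $d$. Each pair $(B,d)$ is encoded only once, as follows.

- If $B$ is a variable, add the clauses of $e_B\leftrightarrow B$.
- If the main symbol of $B$ is a connective, encode its arguments at level $d$ and add the usual clauses defining $e_B$ from their variables.
- If $B=Qu_{d+1}B_1$, encode $B_1$ at level $d+1$. For $b\in\{0,1\}$, introduce $c_B^b$ of level $d$ and add the two clauses of
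$$(u_{d+1}=b)\rightarrow(c_B^b\leftrightarrow e_{B_1}).\tag{1}$$
Then define $e_B\leftrightarrow c_B^0\vee c_B^1$ if $Q=\exists$, and $e_B\leftrightarrow c_B^0\wedge c_B^1$ if $Q=\forall$.

Conditional definitions are used in [12, 14], and (1) is an instance of the independent extension of Chew and Peitl [8]. Here it follows from the redundancy property.

**Lemma 6.** The clauses of an encoding can be added successively by $\mathsf{QRAT}^s$. On every path of every model, $e_B$ equals the truth value of $B$.

*Proof.* For an ordinary definition of a variable placed after its arguments, all outer resolvents on that variable are tautologies.

For (1), pivot on the variable $c_B^b$. The first clause has no partner, and the second has only the first. Their first split resolvent contains $e_{B_1}$ in both polarities. So do those for splits at $u_j$ or $\bar u_j$ with $j>d+1$, where $e_{B_1}$ is not renamed. For $j=d+1$, the resolvent contains the guard literal and its primed copy, one of which is a unit clause of the split.

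The second claim follows by induction on $B$. Since $c_B^b$ does not depend on $u_{d+1}$, condition (1) forces it to equal $B_1[u_{d+1}/b]$. ∎

**Theorem 5.** There are true QBFs $\Phi_E(n)$, constructible in time polynomial in $n$, all of whose clauses can be eliminated by $\mathsf{QRAT}^s$ without adding clauses or variables. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, they have no polynomial-size $\mathsf{QIOR}^+$-satisfaction proofs, even with new variables.

*Proof.* The $n$-bit slice of a PSPACE-complete language is defined by a polynomial-time constructible quantified formula $F(x_1,\dots,x_n)$ [19]. Start with $\Pi_0=\forall x_1\dots x_n$, and let $\Phi_E(n)$ result from encoding $F$ at level $0$. Reversing the derivation of Lemma 6 eliminates all clauses.

Given a $\mathsf{QIOR}^+$-satisfaction proof, read it backwards and maintain one circuit for all functions of a model. Prefix steps are treated as in Theorem 4. By Lemma 2, each elimination adds at most a subcircuit evaluating $O$ on the current values, and a gate updating the pivot. The final circuit has size polynomial in the proof. By Lemma 6, its output $e_F$ computes $F$. ∎

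## 6 Proof Theoretical Strength of $\mathsf{QRAT}^s$

The calculus $\mathsf G$ [16] is the propositional sequent calculus with cut and the four quantifier rules. The rules $\exists$-right and $\forall$-left instantiate a *target* formula. The rules $\exists$-left and $\forall$-right use an eigenvariable that is not free in the conclusion. A proof of $\phi$ is a proof of the sequent $\Rightarrow\phi$. We use the known facts that tree-like $\mathsf G$ p-simulates $\mathsf G$ [10, Section VII.4], and that $\mathsf G$ p-simulates $\mathsf{QRAT}$ refutations and hence Q-resolution [7].

**Theorem 6.** On true QBFs in prenex CNF, $\mathsf G$-proofs and $\mathsf{QRAT}^s$-satisfaction proofs with new existential and universal variables can be translated into each other in polynomial time.

The main tool is the evaluation of an encoding at ground variables. For $y\in E_j$ and ground variables $t_1,\dots,t_j$, let $y[t_1\dots t_j]$ be a new existential ground variable, introduced once, when first needed. For ground $y$, put $y[\,]:=y$.

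Let $K$ be a clause of an encoding with no variable right of $E_d$, and let $\vec t=t_1\dots t_d$ be ground. The *instance* $K[\vec t\,]$ arises by replacing each $u_j$ by $t_j$ and each $y\in E_j$ by $y[t_1\dots t_j]$.

**Lemma 7.** If $\Pi_0$ ends with an existential variable, then $K[\vec t\,]$ can be added by polynomially many derivation steps.

*Proof.* For each pair $(j,t)$ that is needed, define once a variable $m_{j,t}\leftrightarrow(u_j\oplus t)$ of level $j$. Put $M_j:=m_{1,t_1}\vee\dots\vee m_{j,t_j}$. When introducing $a=y[t_1\dots t_j]$, add
$$M_j\vee\bar a\vee y\qquad\text{and}\qquad M_j\vee a\vee\bar y\tag{2}$$
on $\bar a$ and $a$, respectively. The first clause has no partner, and the second has only the first.

Their first split resolvent is a tautology, as are those for splits at a literal of $u_i$ with $i>j$. For $i\le j$, negating the resolvent makes $m_{i,t_i}$ and $m'_{i,t_i}$ false. The units of the split give $u_i$ and $u_i'$ opposite values. The two copies of the definition then propagate opposite values to the shared variable $t_i$. So (2) can be added by $\mathsf{QRAT}^s$.

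The clause $M_d\vee K[\vec t\,]$ now has $\mathsf{AT}$. Indeed, under its negation, (2) and the definitions of the $m_{j,t_j}$ falsify every literal of $K$.

It remains to remove $m_{j,t_j}$ for $j=d,\dots,1$. Write the current clause as $R\vee m_{j,t_j}$. Both $R\vee t_j\vee u_j$ and $R\vee\bar t_j\vee\bar u_j$ have $\mathsf{AT}$. All their other variables are left of $u_j$, and an existential variable immediately precedes $u_j$. Hence $R\vee t_j$ and $R\vee\bar t_j$ have $\mathsf{QAT}$, after which $R$ has $\mathsf{AT}$. ∎

*Proof of Theorem 6.* We translate $\mathsf G$-proofs into derivations. The converse is proved in the appendix. Let $\phi=Q_1x_1\dots Q_nx_n.\psi$, and put
$$F_i:=Q_{i+1}x_{i+1}\dots Q_nx_n.\psi.$$
For existential $x_i$, put
$$A_i:=F_i[x_i/\top],\qquad H_i:=(\neg x_i\vee A_i)\wedge(x_i\vee\neg A_i).$$
Let $\Gamma$ be the list of all $H_i$. It describes the strategy that plays $1$ exactly when this move is winning.

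*Preparing the proof.* By induction on a formula $A$, the sequents
$$A\Rightarrow A,\qquad\theta,A(\theta)\Rightarrow A(\top),\qquad A(\theta)\Rightarrow\theta,A(\bot)\tag{3}$$
have polynomial-size tree-like proofs with atomic axioms and variable targets. The same holds with the two instances of $A$ exchanged.

For universal $x_i$, the rule $\forall$-left gives $F_{i-1}\Rightarrow F_i$. For existential $x_i$, a case distinction on $x_i$ using (3) gives $H_i,F_{i-1}\Rightarrow F_i$. Thus there are short proofs of
$$\phi,\Gamma\Rightarrow F_i\qquad(0\le i\le n).\tag{4}$$
A cut with the given proof of $\phi$ yields $\Gamma\Rightarrow\psi$. Make this proof tree-like.

We may further assume that all axioms are atomic and all targets are variables or constants. Indeed, (3) gives $A(\theta)\Rightarrow\exists xA(x)$ by two inferences with constant targets and a cut on $\theta$. A cut with this sequent replaces an $\exists$-right inference with target $\theta$. The case of $\forall$-left is dual. Call the resulting proof $\pi$, and let $N$ be its maximal quantifier depth.

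*Introducing the variables of $\phi$.* Start from the prefix $\forall u_1\dots\forall u_N$ and add the two ground constants. For $i=1,\dots,n$, do the following. If $x_i$ is universal, append $\forall x_i$ to $\Pi_0$. Otherwise encode $A_i$ at level $0$, append $\exists x_i$, and define $x_i\leftrightarrow e_{A_i}$.

Then encode $\psi$ and all $H_i$ at level $0$. Both occurrences of $A_i$ in $H_i$ have the variable $e_{A_i}$, so the unit clause $(e_{H_i})$ follows by $\mathsf{AT}$ steps. Append an unused existential variable to $\Pi_0$, so that Lemma 7 applies from now on.

*Labelling $\pi$.* We proceed from the root to the leaves. Each sequent receives a map $\rho$ from its free variables to ground variables, which also sends constants to their ground representatives. Each formula occurrence $F$ receives a label $(B,\vec t\,)$, where $B$ is encoded at level $|\vec t\,|$. The invariant is that substituting $\vec t$ for $u_1,\dots,u_{|\vec t|}$ in $B$ gives $F\rho$, up to the names of bound variables. We write $[F]:=e_B[\vec t\,]$.

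At the root, $\rho$ is the identity, and the labels are the encodings just constructed, with empty tuples. Labels pass upwards as follows.

- Side formulas and contracted formulas inherit their labels.
- In a connective rule with principal label $(B,\vec t\,)$, the auxiliary formulas receive the corresponding arguments of $B$, with the same tuple.
- For a cut on $F$, encode $F\rho$ at level $0$ and give both occurrences this label.
- In a quantifier rule with principal label $(B,\vec t\,)$ and $B=Qu\,B_1$, the auxiliary formula receives $(B_1,\vec t\,w)$. For $\exists$-right and $\forall$-left, $w$ is the image of the target under $\rho$. For $\exists$-left, $w:=c_B^1[\vec t\,]$, and for $\forall$-right, $w:=c_B^0[\vec t\,]$. In the last two cases, $\rho$ maps the eigenvariable to $w$ in the premise.

Any other free variable appearing on the way up is mapped to the ground constant $0$. The labelling is well defined because $\pi$ is a tree. The eigenvariable condition ensures that the invariant is preserved.

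*Deriving the sequents.* From the leaves to the root, we derive for each sequent $\Delta\Rightarrow\Lambda$ the clause
$$\bigvee_{F\in\Delta}\neg[F]\ \vee\ \bigvee_{F\in\Lambda}[F].$$
We claim that it follows propositionally from the clauses of the premises and $O(1)$ instances supplied by Lemma 7.

For an atom $p$, the instances give $[p]\leftrightarrow\rho(p)$, which settles the axioms. Structural rules and cuts are immediate. Connective rules follow from the instances of the defining clauses.

For a quantifier rule, write $c^b:=c_B^b[\vec t\,]$ and $e:=e_{B_1}[\vec t\,w]$. The instances of (1) give $(w=b)\rightarrow(c^b\leftrightarrow e)$ for $b=0,1$. For every $w$, they imply
$$c^0\wedge c^1\rightarrow e\qquad\text{and}\qquad e\rightarrow c^0\vee c^1,$$
as required for $\forall$-left and $\exists$-right. For $w=c^1$ they also imply $c^0\vee c^1\rightarrow e$, and for $w=c^0$ they imply $e\rightarrow c^0\wedge c^1$. These settle $\exists$-left and $\forall$-right, which proves the claim.

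Once the clause of the conclusion is falsified, the clauses used contain only $O(1)$ unassigned variables. A case distinction on these variables derives it by $O(1)$ additions with $\mathsf{AT}$.

*Finishing.* The clause of the root and the units $(e_{H_i})$ give $(e_\psi)$. Every clause of $\psi$ then has $\mathsf{AT}$, since its negation propagates $\bar e_\psi$ through the encoding. Add these clauses, delete all others, and remove the auxiliary variables. The result is $\phi$. Each inference of $\pi$ required at most one new encoding and $O(1)$ instances, so the construction takes polynomial time. ∎

## 7 Conclusion

Split resolvents characterize when all models can be repaired by changing the function of an existential pivot, or by copying subtrees at a universal pivot. Checking them by propagation gives a polynomial-time property that contains $\mathsf{QRAT}^+$. Its satisfaction proofs can be exponentially shorter when new variables are excluded. When new variables of both kinds are allowed, they have exactly the strength of $\mathsf G$.

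This strength has a cost. By the proof of Theorem 5, short $\mathsf{QRAT}^s$ proofs do not always yield small Skolem circuits unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. We have not implemented the property, and its effect on practical preprocessing remains to be evaluated.

## References

1. O. Beyersdorff, L. Chew, M. Janota. Proof complexity of resolution-based QBF calculi. STACS 2015.
2. O. Beyersdorff, J. Pich. Understanding Gentzen and Frege systems for QBF. LICS 2016.
3. A. Biere. Resolve and expand. SAT 2004.
4. J. Blinkhorn. Simulating DQBF preprocessing techniques with resolution asymmetric tautologies. ECCC report, 2020.
5. L. Chew, J. Clymo. The equivalences of refutational QRAT. SAT 2019.
6. L. Chew, J. Clymo. How QBF expansion makes strategy extraction hard. IJCAR 2020.
7. L. Chew, M. Heule. Relating existing powerful proof systems for QBF. SAT 2022.
8. L. Chew, T. Peitl. Better extension variables in DQBF via independence. arXiv:2505.20069, 2025.
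9. L. Chew, T. Peitl. Strong (D)QBF dependency schemes via pure paths with applications to proof checking. arXiv:2605.29763, 2026.
10. S. Cook, P. Nguyen. *Logical Foundations of Proof Complexity.* Cambridge University Press, 2010.
11. J. Håstad. *Computational Limitations of Small-Depth Circuits.* MIT Press, 1987.
12. M. Heule, M. Seidl, A. Biere. Solution validation and extraction for QBF preprocessing. J. Automated Reasoning 58, 2017.
13. M. Järvisalo, M. Heule, A. Biere. Inprocessing rules. IJCAR 2012.
14. B. Kiesl, M. Seidl. QRAT polynomially simulates ∀-Exp+Res. SAT 2019.
15. B. Kiesl, M. Suda. A unifying principle for clause elimination in first-order logic. CADE 2017.
16. J. Krajíček, P. Pudlák. Quantified propositional calculi and fragments of bounded arithmetic. Z. Math. Logik Grundlagen Math. 36, 1990.
17. F. Lonsing, U. Egly. QRAT+: Generalizing QRAT by a more powerful QBF redundancy property. IJCAR 2018. arXiv:1804.02908.
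18. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
19. L. Stockmeyer, A. Meyer. Word problems requiring exponential time. STOC 1973.
20. R. Wimmer, M.-Y. Hu. Using unit propagation with universal reduction in DQBF preprocessing. arXiv:2303.14446, 2023.

## Appendix

### Proof of Lemma 5

Let a random restriction leave each variable free with probability $\delta$ and otherwise fix it uniformly. Håstad's switching lemma [11], in the form of [18, Section 4.4], states that a restricted CNF of width at most $w$ has decision tree depth at least $h$ with probability at most $(5\delta w)^h$.

We may assume that $S$ exceeds a suitable constant. Take $w=\lceil5\log_2S\rceil$ and $\delta=1/(10w)$. A clause with more than $w$ literals is not made true with probability at most $0.55^w$. The narrow clauses of a given test have decision tree depth at least $w$ with probability at most $2^{-w}$. The probability that any of these events occurs is at most
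$$O(S^2)\,0.55^w+O(S)\,2^{-w}<\tfrac12.$$

With probability at least $1/2$, at least $\lfloor\delta n\rfloor$ variables stay free. So some restriction leaves this many variables free and gives every test a decision tree of depth less than $w$.

Consider the first test that is not identically false under this restriction. Fixing fewer than $w$ further variables makes it true, and hence makes the list constant. Parity is not constant while a variable is free, so $\lfloor n/(10w)\rfloor<w$. Thus $\log S=\Omega(\sqrt n)$. ∎

### Proof of Theorem 6, Translation into $\mathsf G$

It suffices to give, for each step of a derivation, a polynomial-time constructible $\mathsf G$-proof that the earlier QBF implies the later one. For deletions and prefix steps, this follows directly from the quantifier rules. Consider an addition, for which we need $\phi\Rightarrow\phi\wedge C$. We use $F_i$, $H_i$, $\Gamma$, and (4) from Section 6.

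*Propagation tests.* Let $R$ have $\mathsf{QAT}$ with respect to a QBF $\chi$. Let $X$ be $\chi$ without the initial quantifiers that the test makes existential. The conflict gives a Q-resolution refutation of a prenex form of the existential closure of $X\wedge\neg R$. Hence $\mathsf G$ has a short proof of $X\Rightarrow R$.

If $\chi=\phi$, then $X$ is some $F_i$, and (4) gives $\phi,\Gamma\Rightarrow R$.

If $\chi=\phi\langle k\rangle$, take tuples $\vec x,\vec z$ that agree left of $k$ and satisfy $k$ and $\bar k$, respectively. Read the primed variables from $\vec z$. Then $X$ follows from the formulas $F_i(\vec x)$ and $F_i(\vec z)$, $0\le i\le n$, as in Lemma 3. This needs only instantiating the split variable with both constants, if it is still quantified, and moving quantifiers over conjuncts in which their variables do not occur. Both have short $\mathsf G$-proofs. By (4), $R$ therefore follows from $\phi,\Gamma(\vec x),\Gamma(\vec z)$ and the assumptions on the tuples.

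*Two paths.* Suppose that $C$ has $\mathsf{QRAT}^s$ on $l=x_p$; a negative pivot is symmetric. Each $H_i$ determines $x_i$ from the earlier variables. So $\mathsf G$ proves that two tuples satisfying $\Gamma$ and agreeing up to position $p$ are equal or first differ at a universal variable after $p$. A case distinction, using the outer or split resolvents as in Proposition 1 and Lemma 4, gives for every partner $D$
$$\phi,\ \Gamma(\vec x),\ \Gamma(\vec z),\ \bigwedge_{i\le p}(x_i\leftrightarrow z_i)\ \Rightarrow\ C(\vec x),\ D^-(\vec z).\tag{5}$$

*The repair.* Put $\hat x_i:=x_i$ for $i\ne p$, and
$$\hat x_p:=x_p\vee\exists x_{p+1}\dots x_n\Bigl(\bigwedge\Gamma\wedge\neg C\Bigr).$$
Distinguish whether the second disjunct holds. If it does, then $\hat x_p$ is true and (5) gives $D^-(\vec x)$ for all partners. If it does not, then $\hat x_p\leftrightarrow x_p$, and $\Gamma$ gives $C(\vec x)$. Together with (4), this proves
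$$\phi,\Gamma\Rightarrow(\psi\wedge C)(\hat x_1,\dots,\hat x_n).\tag{6}$$
If $C$ was added by $\mathsf{QAT}$, then (6) holds with $\hat x_i:=x_i$ for all $i$.

*Restoring the prefix.* Define $F_j^C$ like $F_j$, with matrix $\psi\wedge C$, and let $\Gamma_j$ consist of the $H_i$ with $i\le j$. Starting from (6), we derive
$$\phi,\Gamma_j\Rightarrow F_j^C(\hat x_1,\dots,\hat x_j)\qquad\text{for }j=n,\dots,0.$$
To pass from $j$ to $j-1$, apply $\forall$-right if $x_j$ is universal. Otherwise apply $\exists$-right with target $\hat x_j$, using (3) if the target is not atomic. Then apply $\exists$-left to $H_j$ and cut with $\Rightarrow\exists x_jH_j$. In both cases $x_j$ is not free in the conclusion. For $j=0$ we obtain $\phi\Rightarrow\phi\wedge C$. ∎
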